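# A short proof of strong convergence for an accelerated linesearch algorithm for convex bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a strongly convex function over the minimizers of a sum of two convex functions in a Hilbert space. Hanjing, Thongpaen and Suantai proved that an inertial viscosity forward-backward algorithm with a linesearch converges strongly to the solution. We give a short, self-contained proof of their theorem. It shows directly that, for any tolerance, every sufficiently late iteration either ends within that tolerance of the solution or contracts the distance to it. The proof needs no preliminary bound on the iterates, no lemma on real sequences, no division into cases and no demiclosedness principle. As an application, we show that the assumed lower bound on the step sizes can be omitted.

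**Keywords:** convex bilevel optimization problem; forward-backward algorithm; linesearch technique; viscosity approximation; strong convergence

**Mathematics Subject Classification:** 47J25, 65K05, 90C25

## 1. Introduction

Convex models in image restoration and data classification often have many minimizers, and a second objective is used to choose among them. Let $H$ be a real Hilbert space and let $h:H\to\mathbb R$ be strongly convex and differentiable. The outer-level problem is

$$\min_{z\in S^\star}h(z),\tag{1.1}$$

where $S^\star$ denotes the set of solutions of the inner-level problem

$$\min_{z\in H}F(z),\qquad F:=\phi+\psi.\tag{1.2}$$

For Lipschitz continuous $\nabla\phi$, Sabach and Shtern [1] solved this problem by combining forward-backward steps with the viscosity method of Moudafi [2]. Shehu et al. [3] then added an inertial step. For the inner-level problem, Bello Cruz and Nghia [4] used a linesearch to replace Lipschitz continuity by the following assumptions.

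**A1.** The functions $\phi,\psi:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $\operatorname{dom}\psi\subseteq\operatorname{dom}\phi$.

**A2.** The function $\phi$ is differentiable on an open neighborhood of $\operatorname{dom}\psi$. On each bounded subset of $\operatorname{dom}\psi$, its gradient is bounded and uniformly continuous.

Variants of this linesearch were studied in [5, 6]. Hanjing, Thongpaen and Suantai [7] combined the one in [5] with viscosity and inertial steps, and proved strong convergence to the solution of (1.1) in [7, Theorem 7].

After a descent inequality, their proof has four stages:

1) bound the iterates by induction;
2) derive a recursion for the squared distance to the limit;
3) analyze it in two cases, using lemmas of Xu [8] and Maingé [9];
4) identify weak cluster points through the demiclosedness of $\partial F$.

Shorter ways through these stages are known for related iterations. A lemma of Saejung and Yotkaew [10] absorbs the two cases. Aoyama and Kohsaka [11] give a general viscosity theorem for sequences of quasi-nonexpansive mappings, and Barros et al. [12, Lemma 3.1] use a scalar lemma proved by level crossings. The most economical argument we know, and the closest to ours, is that of Sulaver [13, Lemmas 2.1–2.2 and Corollary 3.2]. It avoids the two cases and, for convex potentials, identifies cluster points by lower semicontinuity. It retains the boundedness argument, the squared recursion and a scalar lemma.

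Our aim is to dispense with these three as well. We work with the distance itself, which satisfies a one-line estimate. At an index where the distance fails to contract, this estimate gives a single inequality, (3.7) below. That inequality supplies both the bound needed to take a limit and the contradiction in the limit.

Several ingredients are borrowed. The descent inequality is a form of [7, Lemma 5], based on the calculation in [4], and we prove it in full. Examining the indices at which a distance fails to decrease is the idea behind [9, 10]. Identifying limits through function values is standard; see [13, 14].

## 2. Notation and tools for the convergence analysis

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. We use the following textbook facts [15].

Every bounded sequence in $H$ has a weakly convergent subsequence. A lower semicontinuous convex function is weakly lower semicontinuous, and its minimizers form a closed convex set.

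If $X\subseteq H$ is convex and $P_Xw$ is the point of $X$ nearest to $w$, then

$$\langle w-P_Xw,\,z-P_Xw\rangle\le0\quad\text{and}\quad\|P_Xw-z\|\le\|w-z\|,\qquad\forall z\in X.\tag{2.1}$$

If $X$ is also nonempty and closed, then $P_X$ is defined everywhere and is nonexpansive.

For $\mu>0$, the operator $\operatorname{prox}_{\mu\psi}:H\to\operatorname{dom}\psi$ is nonexpansive and is characterized by

$$z=\operatorname{prox}_{\mu\psi}(w)\iff (w-z)/\mu\in\partial\psi(z).\tag{2.2}$$

We denote a forward-backward step by $T_\mu(a):=\operatorname{prox}_{\mu\psi}(a-\mu\nabla\phi(a))$.

Finally, let $h$ be $s$-strongly convex with $L_h$-Lipschitz gradient, and let $0<t\le 2/(L_h+s)$. Then $I-t\nabla h$ is a contraction. Indeed, $g:=\nabla h(x)-\nabla h(y)$ satisfies $\langle g,x-y\rangle\ge s\|x-y\|^2$, and the Baillon–Haddad theorem [15] gives $\|g\|^2\le L_h\langle g,x-y\rangle$. Since $tL_h<2$,

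$$\|x-y-tg\|^2\le\big(1-st(2-tL_h)\big)\|x-y\|^2.$$

## 3. Main convergence theorem

We keep the setting of [7]. Thus A1 and A2 hold, $h$ and $t$ are as above, and $\Omega$ is the solution set of (1.1). The mapping $f:\operatorname{dom}\psi\to\operatorname{dom}\psi$ is a contraction with constant $c\in(0,1)$. The sequences $\{\gamma_k\}$ and $\{\xi_k\}$ are positive, and $\{\lambda_k\}\subset(0,1)$.

---

**Algorithm 1** (Hanjing, Thongpaen and Suantai [7]).

Take $x_1=y_0\in\operatorname{dom}\psi$, $\sigma>0$, $\theta\in(0,1)$, $\rho\in(0,\frac12]$ and $\delta\in(0,\frac\rho4)$. For $k\ge1$, set

$$u_k=\lambda_kf(x_k)+(1-\lambda_k)x_k,\qquad v_k=T_{\mu_k}(u_k),\qquad y_k=T_{\mu_k}(v_k),$$

where $\mu_k$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\mu_k\Big((1-\rho)\|\nabla\phi(y_k)-\nabla\phi(v_k)\|+\rho\|\nabla\phi(v_k)-\nabla\phi(u_k)\|\Big)\le\delta\ell_k,\tag{3.1}$$

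with $\ell_k:=\|y_k-v_k\|+\|v_k-u_k\|$. Choose $\eta_k\in(0,\gamma_k]$ with $\eta_k\|y_k-y_{k-1}\|\le\xi_k$, and set

$$x_{k+1}=P_{\operatorname{dom}\psi}\big(y_k+\eta_k(y_k-y_{k-1})\big).$$

---

**Remark 1.** The test (3.1) is Linesearch 2 of [7]. As in [7], the results concern a sequence generated by the algorithm, so it is understood that the linesearches stop and the projections exist.

We need one lemma.

**Lemma 1.** *Let $p\in S^\star$ and $\kappa:=\frac12-\frac{2\delta}{\rho}>0$. The iterates of Algorithm 1 satisfy*

$$\kappa\ell_k^2+2\mu_k\big(F(y_k)-F(p)\big)\le\|u_k-p\|^2-\|y_k-p\|^2.\tag{3.2}$$

*Proof:* For a step $z=T_\mu(a)$, (2.2) and the convexity of $\phi$ give

$$\begin{aligned}
\psi(z)-\psi(p)&\le\langle (a-z)/\mu-\nabla\phi(a),\,z-p\rangle,\\
\phi(z)-\phi(a)&\le\langle\nabla\phi(z),\,z-a\rangle,\\
\phi(a)-\phi(p)&\le\langle\nabla\phi(a),\,a-p\rangle.
\end{aligned}$$

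Their sum is

$$F(z)-F(p)\le\frac1\mu\langle a-z,\,z-p\rangle+\langle\nabla\phi(z)-\nabla\phi(a),\,z-a\rangle.\tag{3.3}$$

Add (3.3) for the steps $u_k\mapsto v_k$ and $v_k\mapsto y_k$, multiply by $2\mu_k$, and discard $F(v_k)-F(p)\ge0$. Since $\rho\le1-\rho$ and each step has length at most $\ell_k$, (3.1) bounds the two gradient terms together by $2\delta\ell_k^2/\rho$. Using $2\langle a-z,z-p\rangle=\|a-p\|^2-\|z-p\|^2-\|a-z\|^2$, we get

$$2\mu_k\big(F(y_k)-F(p)\big)\le\|u_k-p\|^2-\|y_k-p\|^2-\|u_k-v_k\|^2-\|v_k-y_k\|^2+\frac{2\delta}{\rho}\ell_k^2.$$

Now use $\|u_k-v_k\|^2+\|v_k-y_k\|^2\ge\ell_k^2/2$. ∎

**Theorem 2** ([7, Theorem 7]). *Assume A1, A2 and $S^\star\ne\emptyset$. Let $\{x_k\}$ be generated by Algorithm 1, with*

1) *$\lambda_k\in(0,1)$ for all $k$;*
2) *$\mu_k\ge\mu$ for all $k$ and some $\mu>0$;*
3) *$\lambda_k\to0$ and $\sum_{k}\lambda_k=+\infty$;*
4) *$\xi_k/\lambda_k\to0$.*

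*Then $\{x_k\}$ converges strongly to the point $p\in S^\star$ satisfying $p=P_{S^\star}f(p)$. If $f=I-t\nabla h$, then $p\in\Omega$.*

*Proof:* The contraction $P_{S^\star}f$ of the closed convex set $S^\star$ has a unique fixed point $p$. By (2.1), the vector $d:=f(p)-p$ satisfies

$$\langle d,z-p\rangle\le0,\qquad\forall z\in S^\star.\tag{3.4}$$

Put $r_k:=\|x_k-p\|$ and $b:=(1-c)/2$. Let $e_k:=(u_k-p)/\|u_k-p\|$, with $e_k:=0$ if $u_k=p$. Then

$$r_{k+1}-\xi_k\ \le\ \|y_k-p\|\ \le\ \|u_k-p\|\ \le\ (1-2b\lambda_k)r_k+\lambda_k\langle d,e_k\rangle.\tag{3.5}$$

The first inequality follows from (2.1) and the choice of $\eta_k$, and the second from Lemma 1. For the third, take the inner product of $e_k$ with

$$u_k-p=(1-\lambda_k)(x_k-p)+\lambda_k\big(f(x_k)-f(p)\big)+\lambda_kd.$$

Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$r_{k+1}\le\max\{\varepsilon,\ (1-b\lambda_k)r_k\},\qquad\forall k\ge N.\tag{3.6}$$

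Suppose instead that this inequality fails on an infinite set $K$ of indices. For $k\in K$, inserting $r_{k+1}>(1-b\lambda_k)r_k$ into (3.5) gives

$$b\,r_k<\langle d,e_k\rangle+\xi_k/\lambda_k.\tag{3.7}$$

The right side is bounded, so after thinning $K$ we have $r_k\to r$ and $e_k\rightharpoonup e$ along $K$. The first member of (3.5) exceeds $(1-b\lambda_k)r_k-\xi_k$, and $\lambda_k,\xi_k\to0$. Hence all four members of (3.5) tend to $r$ along $K$. In particular $r\ge\varepsilon$, because $r_{k+1}>\varepsilon$ on $K$.

The right side of (3.2) therefore tends to $0$ along $K$. With condition 2), this gives $\|y_k-u_k\|\le\ell_k\to0$ and $F(y_k)\to F(p)$. Since $u_k=p+\|u_k-p\|e_k\rightharpoonup p+re$, we also have $y_k\rightharpoonup p+re$. Weak lower semicontinuity yields $p+re\in S^\star$. Now (3.4) gives $\langle d,e\rangle\le0$, whereas (3.7) gives $\langle d,e\rangle\ge br>0$. This contradiction proves (3.6).

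Iterating (3.6), we obtain

$$r_{k+1}\le\max\Big\{\varepsilon,\ r_N\prod_{j=N}^k(1-b\lambda_j)\Big\},\qquad\forall k\ge N.$$

The product tends to $0$ because $\sum_j\lambda_j=+\infty$. As $\varepsilon$ was arbitrary, $x_k\to p$.

If $f=I-t\nabla h$, then $d=-t\nabla h(p)$. By convexity and (3.4), $h(z)-h(p)\ge\langle\nabla h(p),z-p\rangle\ge0$ for every $z\in S^\star$. Thus $p\in\Omega$. ∎

**Remark 2.** From A2, this proof uses only the differentiability of $\phi$. The uniform continuity and boundedness of $\nabla\phi$ play no part. The requirement that $f$ take values in $\operatorname{dom}\psi$ serves only to ensure that $\nabla\phi(u_k)$ exists.

## 4. Applications

This section gives two consequences, neither of which is needed for Theorem 2.

### 4.1. Step sizes without a lower bound

Condition 2) concerns the output of the linesearch, so it may be hard to check in advance. The uniform continuity in A2, unused so far, can replace it. The additional step adapts the treatment of rejected step sizes by Bello Cruz and Nghia [4].

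**Theorem 3.** *Theorem 2 remains true without condition 2).*

*Proof:* Condition 2) was used only to show that $w:=p+re$ lies in $S^\star$. All limits below are taken along $K$, where we still have $u_k\rightharpoonup w$ and $\ell_k\to0$. If $\mu_k\not\to0$, we thin $K$ so that $\inf_K\mu_k>0$ and argue as before.

Suppose that $\mu_k\to0$. For large $k\in K$, the linesearch rejected $\nu_k:=\mu_k/\theta$. Let $\hat v_k:=T_{\nu_k}(u_k)$ and $\hat y_k:=T_{\nu_k}(\hat v_k)$ be the rejected points. By (2.2),

$$v_k=\operatorname{prox}_{\nu_k\psi}\big(v_k+\theta^{-1}(u_k-v_k)-\nu_k\nabla\phi(u_k)\big).$$

Nonexpansiveness gives $\|\hat v_k-v_k\|\le(\theta^{-1}-1)\|u_k-v_k\|$, so $\hat v_k-u_k\to0$. By A2, $g_k:=\nabla\phi(\hat v_k)-\nabla\phi(u_k)\to0$. Nonexpansiveness also gives

$$\|\hat y_k-\hat v_k\|\le\|\hat v_k-u_k\|+\nu_k\|g_k\|\to0,$$

so $g_k':=\nabla\phi(\hat y_k)-\nabla\phi(\hat v_k)\to0$, again by A2. Since $\nu_k$ failed the test (3.1),

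$$\delta\,\frac{\|\hat v_k-u_k\|}{\nu_k}<(1-\rho)\|g_k'\|+\rho\|g_k\|\to0.$$

Hence (3.3), applied to the step $u_k\mapsto\hat v_k$, gives $F(\hat v_k)\to F(p)$. Since $\hat v_k\rightharpoonup w$, we conclude that $w\in S^\star$. ∎

### 4.2. Image restoration and data classification

The experiments in [7] are based on the LASSO model

$$\phi(x)=\|Ax-q\|_2^2,\qquad\psi(x)=\beta\|x\|_1,\qquad h(x)=\tfrac12\|x\|_2^2,\qquad x\in\mathbb R^n,$$

with $A\ne0$ and $\beta>0$. Here A1 and A2 hold, and $S^\star\neq\emptyset$ by coercivity. With $L:=2\|A\|^2$, every step size at most $\delta/L$ passes (3.1), so $\mu_k\ge\min\{\sigma,\theta\delta/L\}$.

The choices $\lambda_k=1/(50k)$ and $\xi_k=10^{50}/k^2$ made in [7] satisfy conditions 1), 3) and 4). For $f=(1-t)I$ with $0<t\le1$, Theorem 2 therefore gives convergence to the LASSO solution of least Euclidean norm.

## 5. Conclusions

We have proved the theorem of Hanjing, Thongpaen and Suantai, for its full range of parameters, from the descent inequality (3.2) and the chain (3.5). Because the distances in (3.5) are not squared, inertia contributes only the additive error $\xi_k$, and there are no cross terms to control by a prior bound on the iterates. Boundedness is needed only at the indices where (3.6) fails, and there it follows from the failure itself. The argument also shows that, for a sequence generated by the algorithm, either the lower bound on the step sizes or the uniform continuity of the gradient suffices without the other.

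## References

1. S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.
2. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
3. Y. Shehu, P. T. Vuong, A. Zemkoho, An inertial extrapolation method for convex simple bilevel optimization, *Optim. Methods Softw.*, **36** (2021), 1–19.
4. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward–backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238.
5. A. Hanjing, P. Jailoka, S. Suantai, An accelerated forward-backward algorithm with a new linesearch for convex minimization problems and its applications, *AIMS Mathematics*, **6** (2021), 6180–6200.
6. S. Suantai, P. Jailoka, A. Hanjing, An accelerated viscosity forward-backward splitting algorithm with the linesearch process for convex minimization problems, *J. Inequal. Appl.*, **2021** (2021), 42.
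7. A. Hanjing, P. Thongpaen, S. Suantai, A new accelerated algorithm with a linesearch technique for convex bilevel optimization problems with applications, *AIMS Mathematics*, **9** (2024), 22366–22392.
8. H. K. Xu, Another control condition in an iterative method for nonexpansive mappings, *Bull. Aust. Math. Soc.*, **65** (2002), 109–113.
9. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
10. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
11. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), 17.
12. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, preprint, 2026, arXiv:2601.14451.
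13. E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint, 2026, arXiv:2612.09454.
14. M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.*, **14** (2007), 227–237.
15. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
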